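\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\A}{{\bf A}}\newcommand{\B}{{\bf B}}\newcommand{\F}{{\bf F}}
\newcommand{\I}{{\bf I}}\newcommand{\J}{{\bf J}}\newcommand{\K}{{\bf K}}
\newcommand{\Q}{{\bf Q}}\newcommand{\R}{{\bf R}}\newcommand{\bS}{{\bf S}}
\newcommand{\T}{{\bf T}}\newcommand{\W}{{\bf W}}\newcommand{\X}{{\bf X}}
\newcommand{\Y}{{\bf Y}}\newcommand{\Z}{{\bf Z}}\newcommand{\p}{{\bf p}}
\newcommand{\ba}{{\bf a}}\newcommand{\z}{{\bf z}}\newcommand{\eps}{\varepsilon}
\newcommand{\De}{{\boldsymbol\Delta}}\newcommand{\Ga}{{\boldsymbol\Gamma}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Price of Compression in Periodogram Reconstruction:\\A Sharp Noise-Floor Law}
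\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the powers $p_i$ of $N$ uncorrelated Gaussian frequency or angular bins can be estimated from $\tau$ snapshots when only $M$ out of $N$ cosets are sampled. The powers are arbitrary and are assigned to the bins in random order. We show that compression costs as much as adding white noise to the Nyquist-rate signal. The optimal variance in bin $i$ is $(p_i+\eta)^2/\tau$, where $\eta$ solves $\sum_ip_i/(p_i+\eta)=M$, up to factors $1+o(1)$ in the variance and in $M$. No fixed linear sampler with $M$ outputs does better. Every balanced coset pattern attains this value in all bins simultaneously and at any dynamic range, provided that $\sqrt N\log^{3/2}N\ll M\le N/2$. This range is sharp up to the logarithmic factor, since $M/\sqrt N\to\infty$ is necessary. In particular, minimal circular sparse rulers do not attain the law. We also give a reweighted least-squares method that reaches the optimal variance without prior knowledge of the spectrum. Its training phase needs a number of snapshots that is polylogarithmic in $N$ and logarithmic in the dynamic range, and that never exceeds a constant times $M$.
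\end{abstract}

\section{Introduction}

A power spectrum can be recovered from sub-Nyquist samples even when it is not sparse~\cite{Lexa,TSP12,Cohen}, and the rates at which it remains identifiable are well understood~\cite{Limits}. In the uniform binning model of Ariananda, Romero, and Leus~\cite{ARL}, the band consists of $N$ uncorrelated bins, and their powers are identifiable exactly when the $M$ active cosets form a circular sparse ruler. This allows $M$ to be of order $\sqrt N$.

A designer also needs to know what such a compression costs in accuracy. The variance of the least-squares (LS) reconstruction is obtained in closed form in~\cite{ARL} for white noise; see also~\cite{Shaghaghi}. For a general Gaussian signal, \cite{ARL} gives a matrix expression and leaves its dependence on the compression rate unresolved. The experiments there also show power leaking from occupied bands into empty ones. Since spectrum sensing requires finding weak users next to strong ones, it matters how much of this leakage is due to LS and how much is unavoidable. This paper answers that question.

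Later work does not settle it. Finite-sample bounds for sparse rulers are given in~\cite{ELMM,Lawrence,Cheng}, and for a related activity detection problem in~\cite{Fengler}. They control a norm of the total error up to constant or logarithmic factors, whereas we obtain the error of each bin with its leading constant. The Fisher information matrix of our model appears in~\cite{Chen}, where it is used to predict errors numerically. The Cram\'er--Rao bound (CRB) for directions of arrival is shown in~\cite{Wang} to saturate at high power once there are at least as many sources as antennas. Our law describes the corresponding transition for powers quantitatively.

The equation for our noise floor is not new. It is the noiseless form of the effective interference equation of Tse and Hanly~\cite{TseHanly}, and it also governs random sketches~\cite{Derezinski}. Limiting eigenvalue distributions of the associated matrices are known for Fourier matrices~\cite{Tulino} and for incoherent tight frames~\cite{Kunisky} when $M/N$ is fixed. Such results describe linear filters designed with the powers known. Here all $N$ powers are unknown, and $N$ may be nearly $M^2$. We must therefore bound the smallest eigenvalue of the $N\times N$ Fisher information matrix, after normalization and with the sharp constant. To our knowledge, no such bound was available.

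Our contributions are the following.
\begin{itemize}
\item We prove that no fixed linear sampler has a noise floor below $\eta$ (Theorem~1).
\item We prove that balanced coset patterns attain this floor, uniformly over all lists of powers (Theorem~2). This is our main result.
\item We give a polynomial-time estimator that attains it without knowing the spectrum, even with far fewer snapshots than cosets (Theorem~3).
\item We show that neither the minimal rulers nor the unweighted LS method of~\cite{ARL} attain it (Propositions~2 and~3).
\end{itemize}
Section~\ref{model} introduces the model and the noise floor. Sections~\ref{comp} and~\ref{weight} describe the sampler and the estimator. Section~\ref{perf} states the results, and Section~\ref{concl} concludes. All proofs are in the appendices.

{\it Notation:} We write $(\cdot)^*$ for the entrywise conjugate, $(\cdot)^H$ for the conjugate transpose, $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, and $\|\cdot\|$ for the operator norm. The matrix $\off(\X)$ is $\X$ with its diagonal set to zero. Scalars are added to vectors, and functions are applied to vectors, entrywise. Logarithms are natural. Positive constants are denoted by $c$ and $C$, or by $C_\eps$ if they depend on $\eps$.

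\section{System Model}\label{model}
\subsection{Model Description and Problem Statement}

Fix a frequency or angle offset within the bins. Let ${\bf x}_t\in\mathbb C^N$ collect the spectrum at this offset in the $N$ bins, as seen by sensor $t$ or at time $t$. We refer to each $t$ as a snapshot. Activating a set $\mathcal M\subset\{0,\dots,N-1\}$ of $M$ cosets yields, after rescaling~\cite{ARL},
\begin{equation}\label{eq:model}
{\bf y}_t=\A{\bf x}_t,\qquad [\A]_{n,i}=N^{-1/2}e^{j2\pi ni/N},\quad n\in\mathcal M,\ \ i=0,\dots,N-1 .
\end{equation}
The compression rate is $\rho=M/N$. We have $\A\A^H=\I$, and each column $\ba_i$ of $\A$ has squared norm $\rho$. By a {\it linear sampler} we mean any $M\times N$ matrix $\A$ of rank $M$ without zero columns, used for all snapshots.

{\it Assumption 1: The vectors ${\bf x}_t$ are independent circular complex Gaussian vectors with zero mean and covariance $\diag(\p)$, where all $p_i>0$.}

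{\it Assumption 2: There is an arbitrary list $q_1,\dots,q_N>0$, called the profile, such that $p_{\pi(k)}=q_k$. The arrangement $\pi$ is a uniformly random bijection onto the bins, drawn once and independently of the sampler.}

Assumption~2 says that users are assigned to channels at random. It imposes no sparsity and no bound on the dynamic range $p_{\max}/p_{\min}$, and it covers independent identically distributed powers by conditioning. Receiver noise is included in $\p$. The estimator knows neither the profile nor the arrangement. Bias and variance always refer to a fixed $\p$.

For real ${\bf v}$, let $\R({\bf v})=\A\diag({\bf v})\A^H$, so that $\R=\R(\p)$ is the covariance of ${\bf y}_t$. For $\bS\succ0$, define
\[
[\J_{\bS}]_{i,l}=|\ba_i^H\bS^{-1}\ba_l|^2,\qquad\text{so that}\qquad {\bf v}^T\J_{\bS}{\bf v}=\|\bS^{-1/2}\R({\bf v})\bS^{-1/2}\|_F^2 .
\]
The second expression shows that
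\begin{equation}\label{eq:mono}
\bS\preceq\bS'\quad\Longrightarrow\quad\J_{\bS}\succeq\J_{\bS'} .
\end{equation}
The Fisher information per snapshot is $\J(\p)=\J_{\R}=\K\circ\K^*$, where $\K=\A^H\R^{-1}\A$.

{\it Problem Statement: Given $M$, $N$, and the profile, find the smallest variance with which each $p_i$ can be estimated, together with a sampler and an estimator that attain it.}

\subsection{Interpretation of the Noise Floor}

{\it Definition 1: Let $d(x)=\sum_ip_i/(p_i+x)$. For $0<m<N$, let $\eta(m)$ be the unique solution of $d(x)=m$. The noise floor is $\eta(M)$, and $\eta_\eps=\eta((1-\eps)M)$.}

The function $d$ is convex and decreasing, and it depends only on the profile. At the Nyquist rate, the averaged periodogram (AP) $\tau^{-1}\sum_t|x_{t,i}|^2$ has variance $p_i^2/\tau$. White noise of known power $\eta$ would raise this to $(p_i+\eta)^2/\tau$, which is the value we obtain.

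For a white signal of power $\sigma^2$, we get $p_i+\eta(M)=\sigma^2N/M$. Suppose instead that $k_0$ bins have power $P\to\infty$ and the others have power one. If $k_0<M$, then $\eta(M)\to(N-M)/(M-k_0)$, so the leakage stays bounded. If $k_0>M$, then $\eta(M)\sim P(k_0-M)/M$.

\section{Compression and Reconstruction}\label{comp}
\subsection{Spatial or Temporal Compression}

Let $\gamma_\kappa$ be the number of pairs $(n,n')\in\mathcal M^2$ with $n-n'\equiv\kappa \pmod N$. Its average over $\kappa$ is $M^2/N$. From now on, $0<\eps\le1/20$.

{\it Definition 2: The pattern $\mathcal M$ is $\eps$-balanced if $\gamma_\kappa\ge(1-\eps)M^2/N$ for all $\kappa$, and $|\sum_{n\in\mathcal M}e^{j2\pi ni/N}|\le4\sqrt{M\log N}$ for $i=1,\dots,N-1$.}

Both conditions can be checked with fast Fourier transforms. Every cyclic difference set with $M\ge1/\eps$ satisfies them. We work in the range
\begin{equation}\label{eq:range}
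C_\eps\sqrt N\log^{3/2}N\le M\le N/2,
\end{equation}
where $C_\eps$ is sufficiently large. Note that \eqref{eq:range} forces $N$ to be large.

{\it Proposition 1: Under \eqref{eq:range}, a uniformly random set of $M$ cosets is $\eps$-balanced with probability at least $1-1/N$.}

\subsection{Reconstruction}

A balanced pattern is a circular sparse ruler. Hence ${\bf v}\mapsto\R({\bf v})$ is injective~\cite[Theorem~1]{ARL} and $\J_{\bS}$ is invertible. Given a weight matrix $\bS\succ0$ and the sample covariance $\hat\R$ of $\tau$ snapshots, we use the weighted LS estimate
\begin{equation}\label{eq:wls}
\hat\p=\arg\min_{{\bf v}\in\mathbb R^N}\|\bS^{-1/2}(\hat\R-\R({\bf v}))\bS^{-1/2}\|_F=\J_{\bS}^{-1}\big[\ba_i^H\bS^{-1}\hat\R\bS^{-1}\ba_i\big]_{i} .
\end{equation}
This is covariance matching~\cite{COMET}. The choice $\bS=\I$ gives the compressive AP (CAP) of~\cite{ARL}. The next lemma and Proposition~1 are proved in Appendix~\ref{app:basic}.

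{\it Lemma 1: For every fixed $\bS\succ0$, the estimate \eqref{eq:wls} is unbiased. If $\R\preceq\bS$, then $\Cov[\hat\p]\preceq\J_{\bS}^{-1}/\tau$. If also $\tau\ge\log N$, then for each real vector ${\bf u}$, with probability at least $1-N^{-12}$,}
\[
|{\bf u}^T(\hat\p-\p)|\le C\sqrt{{\bf u}^T\J_{\bS}^{-1}{\bf u}\,\log N/\tau}.
\]

\section{Weight Matrix Estimation}\label{weight}

The ideal weight $\bS=\R$ is unknown, and $\hat\R$ is singular when there are fewer than $M$ snapshots. We therefore maintain an upper bound $\bS$ on $\R$ and a trial noise floor $x$, and lower both gradually. A similar geometric schedule is used in sparse Fourier algorithms~\cite{IK}. Set
\[
\delta=\eps/50,\qquad \omega=c\delta^2/\log N,\qquad \tau_1=\lceil C\log N/(\omega\delta)^2\rceil,
\]
where $c$ is a small and $C$ a large absolute constant. At level $x$, we split a number $u$ into a strong part $g(u)$ and a weak part $w(u)=u-g(u)$, where
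\[
g(u)=\begin{cases}0,&u\le2\omega x,\\ 2(u-2\omega x),&2\omega x\le u\le4\omega x,\\ u,&u\ge4\omega x.\end{cases}
\]
The training phase runs as follows.
\begin{enumerate}
\item Compute $\hat\R$ from $\tau_1$ snapshots. Set $\bS=2\tr(\hat\R)\I$. Let $x$ be the smallest integer power of $1+\eps$ that is at least $4\tr(\hat\R)/(\eps\rho)$.
\item Compute $\hat\p$ by \eqref{eq:wls} from $\tau_1$ new snapshots. With $x'=x/(1+\eps)$, form
\[
\hat d=\sum_i\Big(\frac{g(\hat p_i)}{g(\hat p_i)+x'}+\frac{w(\hat p_i)}{x'}\Big),\qquad
\tilde\R=\R(g(\hat\p))+\frac1N\sum_iw(\hat p_i)\,\I .
\]
\item If $\hat d>(1-5\eps/2)M$, return $\bS$.
\item Otherwise, replace $\bS$ by $(\tilde\R+4\delta\rho x\I)/(1-4\delta)$, and then $x$ by $x'$. If $\bS\succ0$ and step~2 has been run fewer than $\lceil M/\tau_1\rceil$ times, go to step~2.
\item Return $1+\eps/5$ times the sample covariance of $\lceil CM/\eps^2\rceil$ new snapshots.
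\end{enumerate}
The final estimate is \eqref{eq:wls}, computed with the returned $\bS$ from $\tau$ further snapshots. Once $\hat\R$ is formed, each use of \eqref{eq:wls} takes $O(N^3)$ operations.

\section{Performance Analysis}\label{perf}
\subsection{Lower Bound for All Samplers}

We begin with the converse, which is proved in Appendix~\ref{app:conv}.

{\it Theorem 1: Consider any linear sampler with $M\le N-2$ and any unbiased estimator based on $\tau$ snapshots. For every $\p$, some bin has $\Var[\hat p_i]\ge(p_i+\eta(M))^2/\tau$. Moreover, for every profile, every $k$, and every $0<m<N$,}
\begin{align}
E_\pi\big[\Var[\hat p_{\pi(k)}]\big]&\ge\frac{(q_k+\eta(M+1))^2}{\tau},\label{eq:conv1}\\
\Pr{}_\pi\Big\{\Var[\hat p_{\pi(k)}]\le\frac{(q_k+\eta(m))^2}{\tau}\Big\}&\le\frac{M+1}{m}.\label{eq:conv2}
\end{align}

The sampler here may be tailored to the profile. Unbiasedness is also inessential. The proof shows that, when the other powers are known, the data about $p_i$ are equivalent to $\tau$ Nyquist-rate observations of bin $i$ in Gaussian noise of a certain power $\zeta_i$. All three statements are lower bounds on $\zeta_i$.

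\subsection{Variance Analysis for Balanced Patterns}

Our main result, proved in Appendix~\ref{app:main}, shows that simply selecting cosets meets this bound.

{\it Theorem 2: Let $\mathcal M$ be $\eps$-balanced and let \eqref{eq:range} hold. For every profile, with probability at least $1-N^{-7}$ over the arrangement,}
\begin{equation}\label{eq:main}
\J(\p)\succeq(1-9\eps)\diag(\p+\eta_\eps)^{-2}.
\end{equation}
{\it In particular, the CRB for $p_i$, with all $N$ powers unknown, is at most $(p_i+\eta_\eps)^2/((1-9\eps)\tau)$ in every bin.}

Since \eqref{eq:main} is a matrix inequality, it also covers the total power of any set of bins. If $M/(\sqrt N\log^{3/2}N)\to\infty$, we can let $\eps\to0$ slowly. The variance $(1+o(1))(p_i+\eta(m))^2/\tau$ is then attained with probability tending to one for some $m=(1-o(1))M$. By \eqref{eq:conv2}, no sampler attains the floor $\eta(m)$ with probability tending to one if $m$ exceeds $M$ by a fixed factor.

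{\it Remark 1: The slack is placed in $M$ because $\eta(m)$ can change abruptly when almost exactly $M$ bins are strong. Suppose instead that $\sum_ip_i\eta/(p_i+\eta)^2\ge cM$ at $\eta=\eta(M)$. This sum equals $-\eta d'(\eta)$ and changes by at most a factor of two when $\eta$ does. Hence $\eta((1\pm\eps)M)=(1+O(\eps))\eta(M)$ as $\eps\to0$, and the two bounds on the variance have ratio tending to one.}

{\it Remark 2: The goal in~\cite{ARL} is to reproduce the Nyquist-rate AP. The AP is a complete sufficient statistic for $\p$ in the uncompressed model, so it is the conditional mean of any unbiased $\hat\p$. The mean square distance from $\hat p_i$ to the AP is therefore $\Var[\hat p_i]-p_i^2/\tau$. In these terms, the law reads $(2p_i\eta+\eta^2)/\tau$.}

\subsection{Performance with Few Snapshots}

The CRB is usually approached only when $\tau$ is large compared with the dimension. The next theorem, proved in Appendix~\ref{app:est}, shows that far fewer snapshots suffice here.

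{\it Theorem 3: Under the hypotheses of Theorem~2, the following holds for every profile and all but a fraction $N^{-5}$ of the arrangements. With probability at least $1-N^{-5}$, the training phase of Section~\ref{weight} uses at most
\[
C_\eps\min\big\{M,\ \log^3N\cdot\log(Np_{\max}/p_{\min})\big\}
\]
snapshots and, conditionally on them, the final estimate is unbiased and satisfies, for every $\tau\ge1$,}
\[
\Cov[\hat\p]\preceq\frac{\diag(\p+\eta_{3\eps})^2}{(1-12\eps)\tau}.
\]

\subsection{Effect of the Compression Rate and of the Weights}

Finally, we show that both departures from~\cite{ARL} are needed. The proofs are in Appendix~\ref{app:nec}.

{\it Proposition 2: If a linear sampler satisfies \eqref{eq:main} for at least one arrangement of every profile, then $10\eps M+1\ge\sqrt{N-M}$.}

Thus \eqref{eq:main} with $\eps\to0$ requires $M/\sqrt N\to\infty$. A minimal circular sparse ruler has $M\le2k$ with $k=\lceil\sqrt N\rceil$, because $\{0,\dots,k-1\}\cup\{k,2k,\dots,k^2\}$ is a ruler modulo $N$. It therefore fails \eqref{eq:main} on some profile whenever $\eps<1/20$ and $N$ is large.

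{\it Proposition 3: For every circular sparse ruler and every $\p$, the CAP satisfies}
\[
\frac1N\sum_i\Var[\hat p_i]\ge\frac1\tau\Big(\frac1M\sum_ip_i\Big)^2 .
\]

As an example, let $M/2$ bins have power $P$ and the others power one. The mean variance of the CAP is at least $P^2/(4\tau)$. In contrast, $\eta_{3\eps}\le3N/M$. The estimator of Theorem~3 thus has variance $O(N^2/(M^2\tau))$ in every weak bin, however large $P$ is. Its mean variance is smaller than that of the CAP by a factor of order at least $N/M$ once $P\ge(N/M)^{3/2}$.

\section{Conclusion and Future Work}\label{concl}

For randomly arranged powers, the statistical cost of keeping $M$ out of $N$ cosets is a white noise floor given by one scalar equation. Balanced patterns and reweighted LS attain this floor, and no fixed linear sampler improves on it.

Several questions remain. A factor $\log^{3/2}N$ separates \eqref{eq:range} from Proposition~2. Our constants $C_\eps$ are large, so the theorems give no numerical guarantee for small designs. We make no claim about the exceptional arrangements, which may include highly structured ones. A front end that can permute the columns of $\A$ at random obtains our guarantees for every fixed $\p$, but a coset sampler cannot do this. Correlated bins and patterns that change between snapshots are also outside the present analysis.

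\appendices
\section{Standard Inequalities}

We use the following known results.
\begin{itemize}
\item[(I1)] Consider a real martingale that starts at zero, has increments bounded by $a$, and has total conditional variance at most $v$. With probability at least $1-N^{-12}$, it stays within $\pm C(\sqrt{v\log N}+a\log N)$~\cite{Freedman}. The same bound holds for the centered sum of a sample drawn without replacement from a population bounded by $a$, where $v$ is the sample size times the population variance~\cite[Theorem~4]{Hoeffding}.
\item[(I2)] For independent standard exponential variables $e_k$, we have $|\sum_k\lambda_k(e_k-1)|\le C(\|\lambda\|_2\sqrt{\log N}+\|\lambda\|_\infty\log N)$ with probability at least $1-N^{-12}$. The sample covariance of $CM/\eps^2$ snapshots lies between $(1-\eps/10)\R$ and $(1+\eps/10)\R$ with probability at least $1-2e^{-M}$~\cite{Vershynin}.
\item[(I3)] The function $\tr\exp$ is convex and monotone on Hermitian matrices. For fixed ${\bf H}$ and random $\X$, Lieb's theorem gives $E\tr\exp({\bf H}+\X)\le\tr\exp({\bf H}+\log Ee^{\X})$~\cite{Tropp}. If $\|\X\|\le1$, the right side is at most $\tr\exp({\bf H}+E\X+E\X^2)$.
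\item[(I4)] Let $(\X_{k,i})$ be an $N\times N$ array of Hermitian $M\times M$ matrices with sum zero and norms at most $a$. Put $v=N^{-1}\|\sum_{k,i}\X_{k,i}^2\|$. Then $\Pr_\pi\{\|\sum_k\X_{k,\pi(k)}\|\ge u\}\le2M\exp(-cu^2/(v+au))$~\cite[Corollary~10.3]{Mackey}.
\end{itemize}

\section{Proofs of Proposition 1 and Lemma 1}\label{app:basic}

{\it Proposition 1.} By Hoeffding's inequality for sampling without replacement, the real and imaginary parts of each sum in Definition~2 exceed $\sqrt{8M\log N}$ in modulus with probability at most $2N^{-4}$ each.

For the counts $\gamma_\kappa$, select each coset independently with probability $(1-\eps/4)\rho$. This set can be coupled to lie inside $\mathcal M$ unless it has more than $M$ elements, which has probability at most $e^{-c\eps^2M}$. For $\kappa\ne0$, the $N$ pairs $(n+\kappa,n)$ split into at most three families of disjoint pairs. The number of selected pairs in a family is binomial with mean at most $M^2/N$. It falls short of its mean by more than $\eps M^2/(6N)$ with probability at most $\exp(-\eps^2M^2/(72N))$. The means add up to at least $(1-\eps/2)M^2/N$. Since $\gamma_0=M$, a union bound and \eqref{eq:range} finish the proof. $\square$

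{\it Lemma 1.} The estimate is linear in $\hat\R$ and equals $\p$ when $\hat\R=\R$, so it is unbiased. We have ${\bf u}^T\hat\p=\tr(\X\hat\R)$ with $\X=\bS^{-1}\R(\J_{\bS}^{-1}{\bf u})\bS^{-1}$. Let $\lambda_k$ be the eigenvalues of $\R^{1/2}\X\R^{1/2}$. The error is distributed as $\tau^{-1}\sum_{t,k}\lambda_k(e_{t,k}-1)$ with independent standard exponentials $e_{t,k}$. If $\R\preceq\bS$, then
\[
\textstyle\sum_k\lambda_k^2\le\|\bS^{1/2}\X\bS^{1/2}\|_F^2={\bf u}^T\J_{\bS}^{-1}{\bf u}.
\]
This gives the covariance bound, and (I2) gives the tail bound. $\square$

\section{Proof of Theorem 1}\label{app:conv}

Define $\zeta_i=1/K_{ii}-p_i$. The minimum variance filter identity $1/K_{ii}=\min\{{\bf f}^H\R{\bf f}:{\bf f}^H\ba_i=1\}$ gives
\[
\zeta_i=\min_{{\bf f}^H\ba_i=1}\sum_{l\ne i}p_l|{\bf f}^H\ba_l|^2 .
\]
Thus $\zeta_i$ is nonnegative, does not depend on $p_i$, and is nondecreasing in the other powers. The CRB for the single parameter $p_i$ reads $\Var[\hat p_i]\ge(p_i+\zeta_i)^2/\tau$.

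The minimizer ${\bf f}=\R^{-1}\ba_i/K_{ii}$ does not depend on $p_i$ either. The vector ${\bf y}_t-\ba_i{\bf f}^H{\bf y}_t$ does not involve $x_{t,i}$, and it is uncorrelated with ${\bf f}^H{\bf y}_t$. Hence the scalars ${\bf f}^H{\bf y}_t$, which have variance $p_i+\zeta_i$, are sufficient for $p_i$. This justifies the comment after the theorem.

Since $\tr(\diag(\p)\K)=\tr(\R^{-1}\R)$, we have
\begin{equation}\label{eq:cons}
\sum_i\frac{p_i}{p_i+\zeta_i}=M .
\end{equation}
It follows that $\max_i\zeta_i\ge\eta(M)$, which is the first claim.

Now fix $k$ and let $\zeta=\zeta_{\pi(k)}$. Form a second profile by lowering $q_k$ to $\min_lq_l$, and let $\zeta'_{(l)}$ be the value of $\zeta_i$ in the bin that holds its $l$-th entry. For $l\ne k$, arrange the second profile by $\pi$ with the positions of $k$ and $l$ exchanged. This arrangement is again uniform. Entry $l$ then occupies bin $\pi(k)$, and no other bin has gained power. Hence $\zeta'_{(l)}$ is stochastically no larger than $\zeta$. Taking expectations in \eqref{eq:cons} for the second profile gives
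\[
M\ge\sum_{l\ne k}E\frac{q_l}{q_l+\zeta'_{(l)}}\ge\sum_{l\ne k}E\frac{q_l}{q_l+\zeta}\ge E\,d(\zeta)-1 .
\]
Jensen's inequality yields $E\zeta\ge\eta(M+1)$ and then \eqref{eq:conv1}. Markov's inequality yields $\Pr\{\zeta\le\eta(m)\}=\Pr\{d(\zeta)\ge m\}\le(M+1)/m$, which implies \eqref{eq:conv2}. $\square$

\section{Proof of Theorem 2}\label{app:main}

We start from a flat spectrum with the correct noise floor and insert the true powers one at a time at random positions. This starting point is suggested by the coherent potential approximation~\cite{Soven}. A suitable resolvent is then nearly a martingale, as in dynamical proofs of local laws~\cite{vSW}. The main observation is that its entrywise squared modulus is nearly a submartingale in the semidefinite order. A lower bound for white noise therefore carries over to the true spectrum.

\subsection{A Resolvent}

Let $\Q=\A^H\A$, which is a projection of rank $M$ with diagonal entries $\rho$.

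{\it Lemma 2: Let $\B=\diag({\bf b})$ with all $b_i\in(0,1)$, and let $\W=\I-\B$. Let $\eta>0$ and $p_i=\eta b_i/(1-b_i)$. Then $\Y=(\Q-\W)^{-1}$ exists and, with ${\bf D}=\diag(\p+\eta)$,}
\begin{gather}
{\bf D}^{1/2}\K{\bf D}^{1/2}=\I+\W^{1/2}\Y\W^{1/2},\label{eq:KY}\\
-\W^{-1}\preceq\Y\preceq(\min_ib_i)^{-1}\I,\label{eq:Ybd}\\
\sum_sb_s(1-b_s)|Y_{is}|^2=1+(1-2b_i)Y_{ii}.\label{eq:ward}
\end{gather}

{\it Proof:} We have $\A\W^{-1}\A^H-\I=\R/\eta\succ0$. The matrix inversion lemma thus gives $\Y=-\W^{-1}+\eta\W^{-1}\K\W^{-1}$. As ${\bf D}=\eta\W^{-1}$, this proves \eqref{eq:KY} and the lower bound in \eqref{eq:Ybd}. By Weyl's inequalities, $\Y^{-1}=\B-(\I-\Q)$ has $N-M$ negative eigenvalues and $M$ eigenvalues that are at least $\min_ib_i$. This gives the upper bound. Finally, $\B-\Y^{-1}=\I-\Q$ equals its own square. Multiplying that equation by $\Y$ on both sides gives $\Y\B\W\Y=\I+\Y-\Y\B-\B\Y$, whose diagonal is \eqref{eq:ward}. $\square$

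\subsection{Reduction to Regular Profiles}

Put $\alpha=\eps^2/4$.

{\it Lemma 3: Assume the hypotheses of Theorem~2. Consider $N$ numbers in $[\alpha\rho,1)$ with sum $M$, at least $\alpha N$ of which equal $\rho$. Let ${\bf b}$ be a uniformly random ordering of them, and define $\p$ and ${\bf D}$ as in Lemma~2. Then ${\bf D}\J(\p){\bf D}\succeq(1-5\eps)\I$ with probability at least $1-N^{-8}$.}

We first deduce Theorem~2. Let $\eta=\eta_\eps$ and $\beta_k=q_k/(q_k+\eta)$, so that $\sum_k\beta_k=(1-\eps)M$. At least $\eps N$ indices have $\beta_k\le\rho$. Among them, choose $\lceil1/\eps\rceil$ disjoint groups of size $\lceil\alpha N\rceil$.

Fix one group. Set $\beta'_k=\rho$ inside it and $\beta'_k=\beta_k+\lambda(1-\beta_k)$ outside it, with $\lambda$ chosen so that $\sum_k\beta'_k=M$. The group raises the sum by at most $\eps M/2$. The sum of $1-\beta_k$ outside the group lies in $[N/3,N]$. Hence $\eps\rho/2\le\lambda\le3\eps\rho\le3\eps/2$, and Lemma~3 applies to the numbers $\beta_k'$, arranged by $\pi$.

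The resulting powers satisfy $p_i'\ge p_i$ everywhere, and $(p'_i+\eta)^{-1}=(1-\lambda)(p_i+\eta)^{-1}$ outside the group. By \eqref{eq:mono},
\[
\J(\p)\succeq\J(\p')\succeq(1-5\eps)(1-3\eps)\,{\bf E}\diag(\p+\eta)^{-2},
\]
where ${\bf E}$ is the diagonal indicator of the bins not occupied by the group. With probability at least $1-N^{-7}$, this holds for all groups. The average of ${\bf E}$ over the groups is at least $(1-\eps)\I$, so averaging proves \eqref{eq:main}.

\subsection{Proof of Lemma 3}

Let
\[
\Lambda_0=\log N/\sqrt M,\qquad\Lambda=C_1\Lambda_0,\qquad r=\Lambda^2/\rho,
\]
where $C_1\ge1$ is fixed in Step~2. In this proof, constants $C$ may depend on $\alpha$ but not on $C_1$. The constant $C_\eps$ in \eqref{eq:range} is chosen last. We may therefore assume that
\begin{equation}\label{eq:small}
\Lambda\le1/2,\qquad M\Lambda^3\le1,\qquad\Lambda^2\log N\le\Lambda_0,
\end{equation}
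and that $\sqrt{r\log N}\le C_1/C_\eps$ is as small as needed.

{\it The process.} Set aside $\lceil\alpha N\rceil$ of the numbers equal to $\rho$. Subtract $\rho$ from the other $m\ge N/3$ numbers and list them in random order as $\xi_0,\dots,\xi_{m-1}$. Then $|\xi_n|\le1$, $\sum\xi_n=0$, and $\sum\xi_n^2\le M$. Independently, draw bins $s_0,\dots,s_{m-1}$ uniformly without replacement. Start from $\B_0=\rho\I$, and obtain $\B_{n+1}$ by adding $\xi_n$ to diagonal entry $s_n$ of $\B_n$. Then $\B_m$ has the required distribution.

Let $\Y_n$ be the matrix of Lemma~2 for $\B_n$, and let $L_n$ be the largest modulus of its entries. Let $\mathcal U_n$ be the set of bins other than $s_0,\dots,s_{n-1}$, so that $|\mathcal U_n|\ge\alpha N$. We write $E_n$ for the expectation given the first $n$ steps. Initially, by Definition~2,
\begin{equation}\label{eq:Y0}
\Y_0=\frac{\Q-\rho\I}{\rho(1-\rho)},\qquad L_0\le8\sqrt{\log N/M}.
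\end{equation}

With $u=m-n$, define $h_n=(Nu)^{-1/2}+(u\sqrt M)^{-1}$. Then $\sum_nh_n\le3$. The $u$ unused values are a uniform sample from a population with mean zero and mean square at most $3\rho$. By (I1), with probability at least $1-2N^{-11}$, for all $n<m$,
\[
|E_n\xi_n|\le C\big(\sqrt{\rho\log N/u}+\log N/u\big),\qquad E_n\xi_n^2\le C(\rho+\log N/u).
\]
These bounds imply
\begin{equation}\label{eq:mom}
|E_n\xi_n|\le CM\Lambda_0h_n,\qquad E_n\xi_n^2\le CMh_n .
\end{equation}
We stop the process at the first $n$ at which $L_n>\Lambda$ or \eqref{eq:mom} fails. This is a stopping time. All increments below are taken before it, and we omit the index $n$ where possible.

One step replaces $Y_{il}$ by
\[
Y_{il}-\chi Y_{is}Y_{sl},\qquad\chi=\frac{\xi}{1+\xi Y_{ss}} .
\]
Here $\chi$ is real, $|\chi|\le2|\xi|\le2$, and $|\chi-\xi|\le2\xi^2L$. Given the past, $s$ is uniform on $\mathcal U$ and independent of $\xi$. By \eqref{eq:mom}, for any function $f$ determined by the past,
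\begin{equation}\label{eq:avg}
\begin{aligned}
E_n[\chi f(s)]&=\textstyle\sum_{s\in\mathcal U}\mu_sf(s),&\quad |\mu_s|&\le C\rho h(\Lambda_0+L),\\
E_n[\chi^2f(s)]&=\textstyle\sum_{s\in\mathcal U}\nu_sf(s),&\quad 0\le\nu_s&\le C\rho h .
\end{aligned}
\end{equation}
Since $b_s=\rho\le1/2$ on $\mathcal U$, equations \eqref{eq:ward} and \eqref{eq:Ybd} give, for every bin $i$,
\begin{equation}\label{eq:row}
\sum_{s\in\mathcal U}|Y_{is}|^2\le3/\rho,\qquad\|\Y_{\mathcal U,\mathcal U}\|\le1/(\alpha\rho).
\end{equation}

{\it Step 1: Fourth powers of the rows.} Define $\phi_i=\rho\sum_{l\in\mathcal U}|Y_{il}|^4$ and $\phi=\max_i\phi_i$. By \eqref{eq:row}, $\phi\le3L^2$. For complex $a$ and $z$,
\[
|a-z|^4\le|a|^4-4\re(|a|^2a^*z)+8|a|^2|z|^2+3|z|^4 .
\]
Apply this with $a=Y_{il}$ and $z=\chi Y_{is}Y_{sl}$, and sum over $l\in\mathcal U$. The set $\mathcal U$ only shrinks, and $|\chi Y_{is}|\le1$. By the Cauchy--Schwarz inequality, $\phi_i$ therefore increases in one step by at most
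\[
X=-4\rho\chi\re(Y_{is}G_s)+11\chi^2|Y_{is}|^2\phi,\qquad G_s=\sum_{l\in\mathcal U}Y_{sl}|Y_{il}|^2Y_{il}^* .
\]
The bounds in \eqref{eq:row} give
\[
|G_s|\le3\Lambda^2/\rho,\qquad\sum_{s\in\mathcal U}|G_s|^2\le\|\Y_{\mathcal U,\mathcal U}\|^2\sum_{l\in\mathcal U}|Y_{il}|^6\le C\Lambda^4/\rho^3 .
\]
Hence $|X|\le C\Lambda^3$ and $\sum_{s\in\mathcal U}|Y_{is}G_s|\le C\Lambda^2/\rho^2$. Using \eqref{eq:avg}, we obtain
\[
E_nX\le Ch(\Lambda^3+\phi),\qquad E_nX^2\le Ch\Lambda^6 .
\]
Apply (I1) to the sums of $X-E_nX$, for each $i$. With probability at least $1-N^{-11}$, up to and including the stopping time,
\[
\phi(n)\le3L_0^2+C\Lambda^3\log N+C\sum_{k<n}h_k\phi(k).
\]
Gronwall's inequality, \eqref{eq:small}, and \eqref{eq:Y0} then give
\begin{equation}\label{eq:phi}
\phi(n)\le C\log N/M .
\end{equation}
From now on, we also stop the process if \eqref{eq:phi} fails.

{\it Step 2: Individual entries.} The increment of $Y_{il}$ has modulus at most $2\Lambda^2$. By \eqref{eq:avg} and \eqref{eq:row}, its conditional mean has modulus at most $Ch(\Lambda_0+L)$. Its conditional second moment is at most
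\[
C\rho h\sum_{s\in\mathcal U}|Y_{is}|^2|Y_{sl}|^2\le Ch\phi\le Ch\log N/M .
\]
Apply (I1) to the real and imaginary parts of all entries. With probability at least $1-2N^{-10}$, up to and including the stopping time,
\[
L_n\le L_0+C(\Lambda_0+\Lambda^2\log N)+C\sum_{k<n}h_kL_k .
\]
By \eqref{eq:small} and Gronwall's inequality, $L_n\le C_2\Lambda_0$ with $C_2$ independent of $C_1$. We fix $C_1=C_2+1$. Then, with probability at least $1-N^{-9}$, the process is never stopped and $L_m\le\Lambda$.

{\it Step 3: The smallest eigenvalue.} Let ${\boldsymbol\Omega}$ be the diagonal matrix with entries $1$ on $\mathcal U$ and $1-b_i$ elsewhere. Define
\[
\Z={\boldsymbol\Omega}^{1/2}\Y{\boldsymbol\Omega}^{1/2},\qquad\F=\off(\Z\circ\Z^*),\qquad\T=\Z+3\I .
\]
The circulant matrix $\Q\circ\Q^*$ has eigenvalues $\gamma_\kappa/N\ge(1-\eps)\rho^2$. By \eqref{eq:Y0},
\begin{equation}\label{eq:F0}
\F_0=\frac{\Q\circ\Q^*-\rho^2\I}{\rho^2(1-\rho)^2}\succeq-4\eps\I .
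\end{equation}
From \eqref{eq:Ybd} we have $-2\I\preceq\Z\preceq(\alpha\rho)^{-1}\I$, so $\T\succeq\I$. Together with $|Z_{ii}|\le1/2$, this gives
\begin{equation}\label{eq:T}
\begin{gathered}
\pm\off(\Z)\preceq3\T,\qquad\Z^2\preceq(C/\rho)\T,\qquad\off(\Z)^2\preceq(C/\rho)\T,\\
\|\off(\Z)\|\le C/\rho,\qquad\I\preceq\T^*\circ\T\preceq\F+16\I .
\end{gathered}
\end{equation}
Let $\z_s$ be column $s$ of $\Z$. Its entries have modulus at most $\Lambda$. Since $\sum_{s\in\mathcal U}\z_s\z_s^H\preceq\Z^2$, the Schur product theorem yields
\begin{equation}\label{eq:schur}
\sum_{s\in\mathcal U}\T^*\circ(\z_s\z_s^H)\preceq(C/\rho)(\F+16\I).
\end{equation}

We carry out a step in two parts. First we update $\Y$ and keep ${\boldsymbol\Omega}$. As $\Omega_{ss}=1$, this replaces $\Z$ by $\Z-\chi\z_s\z_s^H$, and hence $\F$ by
\[
\tilde\F=\F-2\chi\re\Ga_s+\chi^2\off\big(|\z_s|^2(|\z_s|^2)^T\big),\qquad\Ga_s=\diag(\z_s)\off(\Z)^*\diag(\z_s)^H .
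\]
The quadratic term is positive semidefinite, except for its missing diagonal. Thus
\[
\tilde\F\succeq\F-\De,\qquad\De=2\chi\re\Ga_s+\chi^2\Lambda^4\I .
\]
By \eqref{eq:T}, the Hermitian matrix $\Ga_s$ satisfies $\|\Ga_s\|\le Cr$ and $\pm\Ga_s\preceq3\T^*\circ(\z_s\z_s^H)$. Moreover,
\[
\Ga_s^2\preceq\Lambda^2\diag(\z_s)\big(\off(\Z)^2\big)^*\diag(\z_s)^H\preceq Cr\,\T^*\circ(\z_s\z_s^H).
\]
Taking entrywise real parts preserves the semidefinite order, and $(\re\Ga_s)^2\preceq\re(\Ga_s^2)$. Combining these facts with \eqref{eq:avg} and \eqref{eq:schur}, we find
\begin{equation}\label{eq:Delta}
\|\De\|\le Cr,\qquad E_n\De\preceq Ch\Lambda(\F+16\I),\qquad E_n\De^2\preceq Chr(\F+16\I).
\end{equation}
Here the term $\chi^2\Lambda^4\I$ is absorbed by using $E_n\chi^2\le CMh$, $M\Lambda^3\le1$, and $\I\preceq\F+16\I$.

Second, we update ${\boldsymbol\Omega}$. This multiplies row and column $s$ of $\tilde\F$ by a number in $(0,1)$. Since $\tilde\F$ has zero diagonal, the result $\F_{n+1}$ is a convex combination of $\tilde\F$ and the matrix obtained by reversing the sign of that row and column. These two matrices have the same eigenvalues. By convexity and monotonicity, for any $\theta'>0$,
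\begin{equation}\label{eq:pinch}
\tr\exp(-\theta'\F_{n+1})\le\tr\exp(-\theta'\tilde\F)\le\tr\exp(-\theta'\F_n+\theta'\De).
\end{equation}

Set $\theta=\sqrt{\log N/r}$ and $\psi=C(\Lambda+\theta r)$, with $C$ as in \eqref{eq:Delta}. Both $\theta r$ and $\psi$ are $O(\sqrt{r\log N})$, so we may assume that $\theta\|\De\|\le1$ and $\psi<1/3$. Define $\theta_m=\theta$ and $\theta_n=(1-\psi h_n)\theta_{n+1}$. From \eqref{eq:pinch}, (I3), and \eqref{eq:Delta},
\begin{align*}
E_n\tr\exp(-\theta_{n+1}\F_{n+1})&\le\tr\exp\big(-\theta_{n+1}\F_n+\theta_{n+1}\psi h_n(\F_n+16\I)\big)\\
&\le e^{16\theta\psi h_n}\tr\exp(-\theta_n\F_n).
\end{align*}
We iterate this and use \eqref{eq:F0}. The expectation of $\tr\exp(-\theta\F_m)$, restricted to the event that the process is never stopped, is at most $Ne^{\theta(4\eps+48\psi)}$. By Markov's inequality and Step~2, with probability at least $1-2N^{-9}$, we have $L_m\le\Lambda$ and
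\[
\F_m\succeq-\big(4\eps+48\psi+10\theta^{-1}\log N\big)\I\succeq-\big(4\eps+C\sqrt{r\log N}\big)\I .
\]

Finally, let $\Z'=\W^{1/2}\Y_m\W^{1/2}$ with $\W=\I-\B_m$. The matrix $\off(\Z'\circ\Z'^*)$ arises from $\F_m$ by multiplying the rows and columns in $\mathcal U_m$ by $1-\rho$, so it obeys the same lower bound. By \eqref{eq:KY},
\[
{\bf D}\J(\p){\bf D}=(\I+\Z')\circ(\I+\Z')^*\succeq\big(1-2\Lambda-4\eps-C\sqrt{r\log N}\big)\I\succeq(1-5\eps)\I
\]
once $C_\eps$ is large enough. This proves Lemma~3 and Theorem~2. $\square$

\section{Proof of Theorem 3}\label{app:est}

Call a level $x$ {\it admissible} if $d(x)\le(1-2\eps)M$. Put $\p^{(x)}=(1+\eps/2)\p+\eps\rho x/2$, and call $\bS$ {\it accurate at $x$} if $\R\preceq\bS\preceq\R(\p^{(x)})$. We show that both properties hold each time step~2 begins.

{\it Initialization.} Let $\Sigma=\sum_ip_i$, so that $\tr\R=\rho\Sigma$. By (I2), $\tr\hat\R$ is within a factor of two of $\tr\R$ with probability at least $1-N^{-12}$. The first level then lies in $[2\Sigma/\eps,9\Sigma/\eps]$. It is admissible because $d(x)\le\Sigma/x$, and $\bS$ is accurate at it. All levels that can be visited afterwards belong to a set of at most $N$ powers of $1+\eps$, which depends only on the profile and the design parameters.

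{\it Good arrangements.} Let $x$ be an admissible level in this set. The function $u\mapsto u/(u+x)$ is concave and vanishes at zero, so
\[
\sum_i\frac{p^{(x)}_i}{p_i^{(x)}+x}\le(1+\eps/2)d(x)+\eps M/2\le(1-\eps)M .
\]
The value of $\eta_\eps$ for $\p^{(x)}$ is therefore at most $x$. By Theorem~2 and \eqref{eq:mono}, outside a fraction $N^{-7}$ of the arrangements, every $\bS$ that is accurate at $x$ satisfies
\begin{equation}\label{eq:JS}
\J_{\bS}\succeq\J(\p^{(x)})\succeq(1-10\eps)\diag(\p+x)^{-2}.
\end{equation}
Next, note that $0\le w(p_i)\le\min\{p_i,2\omega x\}$ and
\begin{equation}\label{eq:weak}
\sum_{i:\,p_i\le x}p_i\le2x\,d(x)\le2Mx .
\end{equation}
The mean $\bar w$ of the $w(p_i)$ is thus at most $2\rho x$. Apply (I4) to $\X_{k,i}=(w(q_k)-\bar w)\ba_i\ba_i^H$, for which $a\le2\omega\rho x$ and $v\le4\omega\rho^2x^2$. By the choice of $\omega$, outside a fraction $N^{-7}$ of the arrangements,
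\begin{equation}\label{eq:white}
\|\R(w(\p))-\bar w\I\|\le\delta\rho x .
\end{equation}
We fix an arrangement for which \eqref{eq:main} holds, and for which \eqref{eq:JS} and \eqref{eq:white} hold at all these levels. This excludes a fraction of at most $N^{-5}$.

{\it One round.} Suppose that $x$ is admissible and $\bS$ is accurate at $x$. Let $\mathcal W=\{i:p_i\le\omega x\}$. We apply Lemma~1 to the new snapshots, using \eqref{eq:JS}. With probability at least $1-(N+1)N^{-12}$,
\[
|\hat p_i-p_i|\le\tfrac12\omega\delta(p_i+x)\ \text{ for all }i,\qquad\Big|\sum_{i\in\mathcal W}(\hat p_i-p_i)\Big|\le\omega\delta x\sqrt N\le\delta Mx .
\]
On $\mathcal W$, both $p_i$ and $\hat p_i$ are at most $2\omega x$, so $g(p_i)=g(\hat p_i)=0$. Off $\mathcal W$, we have $|\hat p_i-p_i|\le\delta p_i$. If $p_i\ge8\omega x$, then $w(p_i)=w(\hat p_i)=0$. The functions $g$ and $w$ have Lipschitz constants two and one. With \eqref{eq:weak}, it follows that
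\begin{equation}\label{eq:gw}
|g(\hat p_i)-g(p_i)|\le2\delta p_i,\qquad\Big|\sum_i\big(w(\hat p_i)-w(p_i)\big)\Big|\le3\delta Mx .
\end{equation}
Together with \eqref{eq:white}, this gives $\pm(\tilde\R-\R)\preceq4\delta(\R+\rho x\I)$. The matrix formed in step~4 therefore lies between $\R$ and $((1+4\delta)\R+8\delta\rho x\I)/(1-4\delta)$. Since $\delta=\eps/50$, it is accurate at $x'$.

We now examine the stopping rule. Note that $d(x')\le(1+\eps)d(x)\le M$. Let $d_0$ be the value of $\hat d$ when $\hat\p=\p$. The terms of $d_0$ and $d(x')$ agree when $p_i\ge4\omega x$. Otherwise, both lie between $p_i/(x'+4\omega x)$ and $p_i/x'$. Hence $|d_0-d(x')|\le8\omega M$. Also, $g(p_i)+x'\ge(p_i+x')/2$, so \eqref{eq:gw} gives
\[
|\hat d-d_0|\le4\delta d(x')+3\delta Mx/x'\le8\delta M .
\]
In total, $|\hat d-d(x')|\le\eps M/2$. If step~3 does not return, then $x'$ is admissible and the induction continues. If it returns, then $d(x')>(1-3\eps)M$, which means that $x<(1+\eps)\eta_{3\eps}$. In that case, \eqref{eq:JS} gives
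\begin{equation}\label{eq:final}
\R\preceq\bS,\qquad\J_{\bS}\succeq(1-12\eps)\diag(\p+\eta_{3\eps})^{-2}.
\end{equation}

{\it Conclusion.} If step~5 is reached, then (I2) gives $\R\preceq\bS\preceq(1+\eps/2)\R$, and \eqref{eq:final} follows from \eqref{eq:mono} and \eqref{eq:main}. The failure probabilities of all rounds add up to less than $N^{-5}$. Lemma~1 and \eqref{eq:final} give the claims about the final estimate.

By construction, at most $C_\eps M$ training snapshots are used. Moreover, every level visited lies between $\eta(M)\ge p_{\min}$ and $9Np_{\max}/\eps$. There are thus at most $C_\eps\log(Np_{\max}/p_{\min})$ rounds, each with $\tau_1\le C_\eps\log^3N$ snapshots. Step~5 is reached only after at least $M$ snapshots have been used, so it multiplies the total by at most $C_\eps$. $\square$

\section{Proofs of Propositions 2 and 3}\label{app:nec}

{\it Proposition 2.} Let $k_0$ be the largest integer smaller than $(1-\eps)M$. Take $k_0$ powers equal to $P$ and the others equal to one. Since $d(x)\le k_0+N/x$, the level $\eta_\eps$ stays bounded as $P\to\infty$. Along some sequence $P\to\infty$, \eqref{eq:main} holds with a fixed set $\mathcal S$ of strong bins. Let $k_1$ be the rank of $\{\ba_i\}_{i\in\mathcal S}$.

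The matrix $\diag(\p)^{1/2}\K\diag(\p)^{1/2}$ is an orthogonal projection. Its principal block on $\mathcal S$ has rank $k_1$, so $\sum_{i\in\mathcal S}PK_{ii}\le k_1$. The diagonal of \eqref{eq:main} then gives, in the limit, $k_1\ge(1-9\eps)k_0$. Hence $M-k_1\le10\eps M+1$.

As $P\to\infty$, the matrix $\R^{-1}$ decreases to a limit. This limit annihilates $\ba_i$ for $i\in\mathcal S$, because $K_{ii}\le1/P$. It thus has rank at most $M-k_1$, and the limit of $\J(\p)=\K\circ\K^*$ has rank at most $(M-k_1)^2$. By \eqref{eq:main}, the latter limit is positive definite on the $N-k_0$ weak bins. Therefore $(M-k_1)^2\ge N-k_0\ge N-M$. $\square$

{\it Proposition 3.} We have $[\R]_{n,n'}=r(n-n')$, where $r(\kappa)=N^{-1}\sum_ip_ie^{j2\pi\kappa i/N}$. The CAP estimates $r(\kappa)$ by the average $\hat r(\kappa)$ of the $\gamma_\kappa$ available entries $[\hat\R]_{n+\kappa,n}$. The covariance of the two such entries indexed by $n$ and $n'$ is $|r(n-n')|^2/\tau\ge0$. Hence $\Var[\hat r(\kappa)]\ge r(0)^2/(\gamma_\kappa\tau)$. By Parseval's identity, the Cauchy--Schwarz inequality, and $\sum_\kappa\gamma_\kappa=M^2$,
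\[
\frac1N\sum_i\Var[\hat p_i]=\sum_\kappa\Var[\hat r(\kappa)]\ge\frac{r(0)^2}{\tau}\sum_\kappa\frac1{\gamma_\kappa}\ge\frac{r(0)^2N^2}{\tau M^2}.
\]
Since $Nr(0)=\sum_ip_i$, this is the claim. $\square$

\end{document}
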